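\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{All minimal Markov chain models of a well-separated mixture of exponentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Markov chains with different transition graphs can produce the same time-to-event distribution. We ask what the set of all such chains looks like, and which graphs the data exclude because rates must be positive. We answer both questions for chains with $N$ unobserved states, when the distribution is a mixture of $N$ exponentials whose decay rates and density coefficients both decrease by at least a sufficiently large factor. This factor does not depend on $N$. Up to relabelling of the states, the set is homeomorphic to a product of simplices, whose faces record the transition graph. A graph is compatible with the data if and only if it is inductively strongly connected. Among the models with a single exit and return state studied by Radulescu et al., exactly $((N-1)!)^2$ chains with $2N-1$ rates fit the data, up to relabelling. Each compatible graph with $2N-1$ rates has as many positive solutions as an associated poset has linear extensions. Some solvable models are excluded, already for $N=4$.

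\medskip
\noindent{\bf Keywords}: Markov chains, phase-type distribution, inverse problem, positive realization, time scale separation, model degeneracy.
\end{abstract}

\section{Introduction}

The waiting times between transcription initiations, like the closed times of an ion channel, are usually summarized by a mixture of exponentials. The components often have very different time scales, and the slow ones tend to be rare. One would like to deduce from such a mixture how the unobserved states of the system are connected.

Radulescu, Grigoriev, Seiss, Douaihy, Lagha and Bertrand \cite{RGS} write this inverse problem as a polynomial system, one for each transition graph. They single out the \emph{solvable} models, which have $N$ unobserved states, $2N-1$ rates and finitely many solutions. For $N=3$ they find four solvable models, named $M2$, $M4$, $M8$ and $M9$, and show that all four can generate the same distribution. They leave the relations between models for larger $N$ to future work.

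This coincidence suggests a question about all graphs at once. \emph{What is the set of all Markov chains with $N$ unobserved states that generate a given distribution, and how do the solvable models sit inside it?} In particular, does every solvable model still fit when $N>3$? The complex solutions of the polynomial systems do not settle this, because a solution with a negative rate is not a Markov chain.

Equivalent minimal models are related by similarity transformations \cite{Kienker}, and the idea of charting the transformations that keep the rates nonnegative goes back to Berman and Schoenfeld \cite{BS}. Siekmann \cite{Siekmann} carries this out for the fully connected three-state model. For general $N$, positive solutions are known for special graphs, such as Coxian chains \cite{Cumani} and trees \cite{Duarte}; see \cite{CM} for a survey of representations. No simple description can be expected for arbitrary data: in discrete time, deciding whether a positive realization of the algebraically minimal order exists is complete for the existential theory of the reals \cite{Liu}. The topology of a similar set, for a stochastic matrix factorization problem, is studied in \cite{MSS}. On the algebraic side, Meshkat and Sullivant \cite{MS} introduced \emph{inductively strongly connected} graphs. They proved that those with the least possible number of arcs give compartment models with an identifiable scaling reparametrization. That condition is sufficient but not necessary \cite{MS,BD}, and it makes no statement about the signs of the solutions for prescribed data.

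In this paper we determine the whole set, for every $N$, when the survival function is $\sum_{k=1}^N A_ke^{-\mu_kt}$ with $A_k>0$ and
\[
\mu_{k+1}\le\eps_0\,\mu_k,\qquad A_{k+1}\mu_{k+1}\le\eps_0\,A_k\mu_k .
\]
Here $\eps_0>0$ is a small absolute constant, which we do not compute. The second condition follows from the first when $A_1\ge A_2\ge\cdots\ge A_N$. The hypothesis concerns only the data: nothing is assumed about the graph or the rates of the unknown chain. Theorem~\ref{thm:main} shows that, up to relabelling, the chains form the polytope
\[
\prod_{k=1}^{N}\Delta_{k-1}\times\Delta_{k-1},
\]
where $\Delta_d$ is the simplex of dimension $d$. The graphs that occur are exactly the inductively strongly connected ones. The models with the single exit and return state of \cite{RGS} form a face with $((N-1)!)^2$ vertices. For $N=3$ this face is a square with corners $M2$, $M4$, $M9$, $M8$. To our knowledge, no description of all minimal representations was previously available on an open set of distributions of arbitrary order.

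Our tools are the elimination of states one at a time, as in \cite{GTH}, and the separation of time scales. The latter is commonly used to compute a spectrum from a hierarchy of rates \cite{GR}. Here we have to show that the data force a hierarchy on every chain, with estimates that do not deteriorate as $N$ grows.

Section~\ref{sec:def} fixes the definitions. Section~\ref{sec:direct} introduces coordinates in which the direct problem is simple, and Section~\ref{sec:inverse} solves the inverse problem. Section~\ref{sec:class} classifies the compatible models and shows that both separation conditions are needed. Section~\ref{sec:appl} deals with state occupancies and lifetimes.

\section{Phase-type distributions and their representations}\label{sec:def}

\subsection{Separated distributions}

We consider the survival function $S$ of a mixture of exponentials and the Laplace transform $F$ of its density:
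\begin{equation}\label{eq:data}
S(t)=\sum_{k=1}^NA_ke^{-\mu_kt},\qquad F(z)=\sum_{k=1}^N\frac{r_k}{z+\mu_k},\qquad r_k=A_k\mu_k ,
\end{equation}
where $A_k,\mu_k>0$ and $\sum_kA_k=1$. In the notation of \cite{RGS}, $\mu_k=-\lambda_k$.

\begin{definition}\label{def:sep}
The distribution \eqref{eq:data} is \emph{$\eps$-separated} if $\mu_{k+1}\le\eps\mu_k$ and $r_{k+1}\le\eps r_k$ for $1\le k<N$.
\end{definition}

We always take $\eps\le1/10$. All constants implied by $O(\cdot)$ and $\lesssim$ are absolute. They do not depend on $N$, $\eps$, the indices, the data or the chain. Absolute values of matrices and inequalities between matrices are taken entrywise. We write $[k]=\{1,\dots,k\}$, and $\one$ for a column of ones.

\subsection{Markov chains and their transition graphs}

By an \emph{M-matrix} we mean a real matrix with nonpositive off-diagonal entries whose eigenvalues have positive real parts. We use the following standard facts \cite[Chapter 6]{BP}. Given the sign condition, the condition on eigenvalues is equivalent to positivity of all leading principal minors. An M-matrix $M$ has positive diagonal entries and satisfies $M^{-1}\ge0$. Its principal submatrices, its Schur complements and the matrices $s+M$ with $s\ge0$ are again M-matrices.

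A \emph{triple} $(b,M,c)$ of order $N$ consists of an $N\times N$ M-matrix $M$, a row $b\ge0$ and a column $c\ge0$. Its \emph{transform} is $b(z+M)^{-1}c$. We put $Q_{ij}=-M_{ij}\ge0$ for $i\ne j$.

A \emph{chain} is a triple with $b\one=1$ and $c=M\one$. It describes a Markov chain with unobserved states $1,\dots,N$ and transition rates $Q_{ij}$. The observed state, which we label $0$, is reached from $i$ at rate $c_i$, and the process starts or restarts in $i$ with probability $b_i$. The chain generates \eqref{eq:data} exactly when its transform is $F$. Since $F$ has $N$ poles, no chain of smaller order generates \eqref{eq:data}.

The \emph{graph} of a triple has vertices $0,1,\dots,N$. It has an arc $i\to j$ if $Q_{ij}>0$, an arc $i\to0$ if $c_i>0$, and a return arc $0\to i$ if $b_i>0$.

\begin{definition}
An ordering $v_1,\dots,v_N$ of the unobserved states is \emph{inductive} for a graph $G$ if every $v_k$ has an arc from, and an arc to, the set $\{0,v_1,\dots,v_{k-1}\}$. We denote the number of inductive orderings by $\iota(G)$. Following \cite{MS}, $G$ is \emph{inductively strongly connected} (from the vertex $0$) if $\iota(G)>0$.
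\end{definition}

A \emph{rescaling} replaces $(b,M,c)$ by $(bH,H^{-1}MH,H^{-1}c)$, where $H$ is a positive diagonal matrix. It changes neither the graph nor the transform. If the transform is $F$ and $M^{-1}c$ has positive entries, then exactly one rescaling is a chain. Indeed, the condition $c=M\one$ forces $H=\diag(M^{-1}c)$, and then $b\one=F(0)=1$.

\section{Direct problem in elimination coordinates}\label{sec:direct}

\subsection{Eliminating the states}

Take a triple with its states in the order $1,\dots,N$. Subscripts that are sets denote restriction. Let $F_k$ be the transform of the triple $(b_{[k]},M_{[k]},c_{[k]})$, with $F_0=0$, and let
\[
g^{(k)}=b_{[k]}M_{[k]}^{-1},\qquad h^{(k)}=M_{[k]}^{-1}c_{[k]} .
\]
Define an upper triangular matrix $X$ and a lower triangular matrix $Y$, both with unit diagonal, by
\[
X_{I,k}=M_I^{-1}Q_{I,k},\qquad Y_{k,I}=Q_{k,I}M_I^{-1},\qquad I=[k-1].
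\]
Both are nonnegative. Since $MX$ is lower triangular and $YM$ is upper triangular,
\begin{equation}\label{eq:ldu}
YMX=D=\diag(m_k),\qquad m_k=M_{kk}-Q_{k,I}M_I^{-1}Q_{I,k}>0 .
\end{equation}
The same factorization holds for the leading blocks. Put $\hat b=bX$ and $\hat c=Yc$, so that
\begin{equation}\label{eq:hats}
\hat b_k=b_k+\sum_{i=1}^{k-1}g^{(k-1)}_iQ_{ik},\qquad
\hat c_k=c_k+\sum_{i=1}^{k-1}Q_{ki}h^{(k-1)}_i .
\end{equation}
Finally, set $\rho_k=\hat b_k\hat c_k$ and $q_k=\rho_k/m_k$. For separated data and the right ordering, $m_k$, $\rho_k$ and $q_k$ will be close to $\mu_k$, $r_k$ and $A_k$.

When $\rho_k>0$, we define the \emph{branching ratios} of the state $k$ by
\[
\sigma_{k0}=\frac{c_k}{\hat c_k},\quad \sigma_{ki}=\frac{Q_{ki}h_i^{(k-1)}}{\hat c_k},\qquad
\tau_{k0}=\frac{b_k}{\hat b_k},\quad \tau_{ki}=\frac{g_i^{(k-1)}Q_{ik}}{\hat b_k}\qquad(1\le i<k).
\]
By \eqref{eq:hats}, $\sigma_k$ and $\tau_k$ belong to the simplex $\Delta_{k-1}$ of probability vectors on $\{0,\dots,k-1\}$. If all $\rho_k$ are positive, we thus obtain a point
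\[
(\sigma,\tau)\in\Pi_N:=\prod_{k=1}^N\Delta_{k-1}\times\Delta_{k-1}.
\]
A rescaling multiplies $\hat b_k$ by $H_{kk}$ and divides $\hat c_k$ by $H_{kk}$. It leaves $m,\rho,\sigma,\tau$ unchanged.

\begin{lemma}\label{lem:coord}
The ordering $1,\dots,N$ is inductive if and only if all $\rho_k$ are positive. Every point $(m,\rho,\sigma,\tau)\in(0,\infty)^{2N}\times\Pi_N$ comes from a unique triple with $\hat c=\one$, and this triple depends continuously on the point. For $0\le i<k$, its graph contains $k\to i$ if and only if $\sigma_{ki}>0$, and it contains $i\to k$ if and only if $\tau_{ki}>0$.
\end{lemma}

\begin{proof}
The identity $M^{-1}=XD^{-1}Y$ for the leading blocks gives $h_i^{(k-1)}\ge\hat c_i/m_i$ and $g_i^{(k-1)}\ge\hat b_i/m_i$. So if $\rho_1,\dots,\rho_{k-1}>0$, then $g^{(k-1)}$ and $h^{(k-1)}$ have positive entries. By \eqref{eq:hats}, $\rho_k$ is then positive exactly when $k$ has arcs from and to $\{0,\dots,k-1\}$. This proves the first assertion by induction, and also the assertion on arcs.

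Suppose the triple has been constructed on $[k-1]$. The conditions $\hat c_k=1$ and $\hat b_k=\rho_k$ force
\[
c_k=\sigma_{k0},\quad Q_{ki}=\sigma_{ki}/h^{(k-1)}_i,\quad b_k=\rho_k\tau_{k0},\quad Q_{ik}=\rho_k\tau_{ki}/g_i^{(k-1)},
\]
and \eqref{eq:ldu} then determines $M_{kk}$. The leading principal minors are the positive numbers $m_1\cdots m_j$, so $M_{[k]}$ is an M-matrix. The formulas are continuous and give the prescribed coordinates.
\end{proof}

\subsection{The transform}

Assume that all $\rho_k$ are positive. Put
\[
x_{ij}=\frac{\hat b_iX_{ij}}{\hat b_j},\qquad y_{ji}=\frac{Y_{ji}\hat c_i}{\hat c_j},\qquad
\Gamma_{jl}=\sum_{i\le\min(j,l)}\frac{y_{ji}x_{il}}{\rho_i}.
\]
Thus $x_{ii}=y_{ii}=1$, and $x_{ij}=y_{ji}=0$ for $i>j$. Moreover,
\begin{equation}\label{eq:YX}
(YX)_{jl}=\hat c_j\,\Gamma_{jl}\,\hat b_l .
\end{equation}

\begin{lemma}\label{lem:transform}
\begin{enumerate}[label=(\roman*)]
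\item For every $l$, $F_l(z)=\one^T\big(\diag(1/q_j)_{j\le l}+z\Gamma_{[l]}\big)^{-1}\one$.
\item The numbers $x_{ij},y_{ji}$ are continuous functions of $(q,\sigma,\tau)$ with values in $[0,1]$.
\item Fix $(\sigma,\tau)$ and $d\ge0$. If $|\log(q_j/q'_j)|\le5^jd$ for all $j$, then $|x_{lk}-x'_{lk}|\le5^kd$ and $|y_{kl}-y'_{kl}|\le5^kd$ for all $l\le k$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:ldu}, the transform is $\hat b(D+zYX)^{-1}\hat c$. By \eqref{eq:YX},
\[
D+zYX=\diag(\hat c)\,\big(\diag(1/q_j)+z\Gamma\big)\,\diag(\hat b).
\]
Applying this to the leading blocks gives (i).

The identity $M^{-1}=XD^{-1}Y$ for the leading blocks gives
\begin{equation}\label{eq:gh}
\hat b_ih_i^{(k)}=\sum_{j\le k}x_{ij}q_j,\quad
g_i^{(k)}\hat c_i=\sum_{j\le k}q_jy_{ji},\quad
\hat b_i(M_{[k]}^{-1})_{il}\hat c_l=\sum_{j\le k}x_{ij}q_jy_{jl}.
\end{equation}
Substituting into the definitions of $X$ and $Y$, we find for $l<k$
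\begin{equation}\label{eq:rec}
y_{kl}=\sum_{i=1}^{k-1}\sigma_{ki}\frac{\sum_{j<k}x_{ij}q_jy_{jl}}{\sum_{j<k}x_{ij}q_j},\qquad
x_{lk}=\sum_{i=1}^{k-1}\tau_{ki}\frac{\sum_{j<k}x_{lj}q_jy_{ji}}{\sum_{j<k}q_jy_{ji}} .
\end{equation}
The denominators are at least $q_i$, and (ii) follows by induction.

For (iii), put $\theta=\exp(5^{k-1}d)$. Suppose that all $q$, $x$ and $y$ with indices below $k$ change by factors in $[\theta^{-1},\theta]$. Formula \eqref{eq:rec} contains no subtraction, its numerators have degree three and its denominators have degree two. Hence $y_{kl}$ and $x_{lk}$ change by factors in $[\theta^{-5},\theta^5]$, and $\theta^5=\exp(5^kd)$. Since these numbers lie in $[0,1]$, the additive bound follows.
\end{proof}

\section{Solution of the inverse problem for separated distributions}\label{sec:inverse}

We first show that the data determine $m$ and $\rho$ approximately, once the states are suitably ordered. We then show that for each choice of branching ratios they determine $m$ and $\rho$ exactly.

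\subsection{Ordering the states by time scale}

\begin{proposition}\label{prop:order}
Let \eqref{eq:data} be $\eps$-separated, with $\eps$ below a suitable absolute constant. The states of any triple of order $N$ with transform $F$ can be ordered so that
\begin{equation}\label{eq:close}
m_k=\mu_k(1+O(\eps)),\qquad \rho_k=r_k(1+O(\eps))\qquad(1\le k\le N).
\end{equation}
This is the only ordering for which $m_k\ge\frac34\mu_k$ for all $k$.
\end{proposition}

We call it the \emph{time scale ordering} of the triple.

\begin{proof}
Since $F$ has $N$ distinct poles, $\det(z+M)=\prod_j(z+\mu_j)$. We choose the states one at a time. Suppose that $I=[k-1]$ has been chosen, and let $R$ be the set of remaining states. Write $g=g^{(k-1)}$, $h=h^{(k-1)}$ and
\[
\tilde M=M_R-Q_{R,I}M_I^{-1}Q_{I,R},\qquad \tilde b=b_R+gQ_{I,R},\qquad \tilde c=c_R+Q_{R,I}h .
\]
Put $t=\tr\tilde M>0$ and $\Phi=F-F_{k-1}$. Block inversion gives
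\begin{equation}\label{eq:block}
\Phi(z)=\tilde b(z)W(z)\tilde c(z),\qquad W(z)=\big(z+\tilde M+z\Sigma(z)\big)^{-1},
\end{equation}
where $W(z)$ is the $R\times R$ block of $(z+M)^{-1}$ and
\begin{gather*}
\tilde b(z)=b_R+b_I(z+M_I)^{-1}Q_{I,R},\qquad
\tilde c(z)=c_R+Q_{R,I}(z+M_I)^{-1}c_I,\\
\Sigma(z)=Q_{R,I}M_I^{-1}(z+M_I)^{-1}Q_{I,R}.
\end{gather*}
For real $z>0$ the three factors of $\Phi$ are nonnegative. Set $\delta_1=0$ and
\[
\delta_k=\max\big(t/\mu_{k-1},\ t\Phi(t)/r_{k-1}\big)\qquad(k>1).
\]
The induction hypothesis is
\begin{equation}\label{eq:hyp}
\tfrac12\le m_j/\mu_j\le2,\quad \tfrac12\le\rho_j/r_j\le2\quad(j<k),\qquad \delta:=\delta_k\le\delta_* ,
\end{equation}
where $\delta_*$ is a small absolute constant. Every estimate below is derived from \eqref{eq:hyp} alone, so the constants do not accumulate with $k$. For $k=1$ we have $\Sigma=0$, $\tilde b(z)=\tilde b$ and $\tilde c(z)=\tilde c$. In that case Step~1 is not needed and the error terms in Step~2 vanish.

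\medskip\noindent\emph{Step 1: the eliminated states are fast.}
Apply Lemma~\ref{lem:transform} to the triple on $I$, and let $X,Y,D,\hat b,\hat c$ refer to this triple. We have $0\le\Gamma_{jl}\lesssim1/r_{\min(j,l)}$. Therefore
\[
\Gamma_{jl}\lesssim\frac1{r_{k-1}},\qquad \sum_{l<k}(\Gamma_{jl}+\Gamma_{lj})q_l\lesssim\sum_{l<k}\frac1{\mu_l}\lesssim\frac1{\mu_{k-1}} .
\]
Now $h=XD^{-1}\hat c$, $g=\hat bD^{-1}Y$ and $M_I^{-2}=XD^{-1}(YX)D^{-1}Y$. With \eqref{eq:YX} this gives
\begin{equation}\label{eq:fast}
M_I^{-1}h\lesssim\frac{h}{\mu_{k-1}},\qquad gM_I^{-1}\lesssim\frac g{\mu_{k-1}},\qquad M_I^{-2}\lesssim\frac{hg}{r_{k-1}} .
\end{equation}
Let $|z|\le3t$, so that $|z|\le3\delta\mu_{k-1}$. Since $h$ has positive entries, the first bound shows that the series $(z+M_I)^{-1}=\sum_{p\ge0}(-z)^pM_I^{-p-1}$ converges. In particular $z+M_I$ is invertible. Sum the series using \eqref{eq:fast}, $Q_{R,I}h\le\tilde c$ and $gQ_{I,R}\le\tilde b$. This gives
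\begin{equation}\label{eq:small}
|\tilde b(z)-\tilde b|\lesssim\delta\tilde b,\qquad|\tilde c(z)-\tilde c|\lesssim\delta\tilde c,\qquad
|\Sigma(z)|\lesssim\frac{\tilde c\,\tilde b}{r_{k-1}} .
\end{equation}

\medskip\noindent\emph{Step 2: comparison with the reduced triple.}
Let $V(z)=(z+\tilde M)^{-1}$, and let $\gamma$ be the circle $|z|=3t$. The matrix $P=t-\tilde M$ is nonnegative. Its spectral radius is one of its eigenvalues, and so is less than $t$. Hence the zeros of $\det(z+\tilde M)$ lie in $|z|<2t$. If $z\in\gamma\cup\{t\}$, then $|z+t|\ge2t$, and
\[
|V(z)|\le\sum_{p\ge0}\frac{P^p}{(2t)^{p+1}}=V(t).
\]

Put $\varphi=t\,\tilde bV(t)\tilde c$ and $\psi=t\,\tilde bW(t)\tilde c$. From \eqref{eq:block}, \eqref{eq:small} and $W(t)\ge0$ we get $\psi\le2t\Phi(t)\le2\delta r_{k-1}$. The identity $V(t)=W(t)+tV(t)\Sigma(t)W(t)$ gives $\varphi\le\psi+O(\varphi\psi/r_{k-1})$. Thus $\varphi\le4\delta r_{k-1}$ if $\delta_*$ is small.

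Let $U(z)=z\Sigma(z)V(z)$, so that $W=V(1+U)^{-1}$. For $z\in\gamma\cup\{t\}$ and an absolute constant $C$,
\[
|U(z)|\le U_*:=\frac{Ct}{r_{k-1}}\,\tilde c\,\tilde b\,V(t).
\]
The matrix $U_*$ has rank at most one. It satisfies $U_*\tilde c=\kappa\tilde c$ and $\tr U_*^p=\kappa^p$, where $\kappa=C\varphi/r_{k-1}\lesssim\delta$. Expanding in powers of $U$ and using \eqref{eq:small}, we obtain
\begin{equation}\label{eq:compare}
\Phi(z)=\tilde bV(z)\tilde c+O(\delta\varphi/t)\qquad(z\in\gamma\cup\{t\}).
\end{equation}
Likewise $\ell(z)=\sum_{p\ge1}(-1)^{p-1}\tr\big(U(z)^p\big)/p$ is holomorphic near $\gamma$, is $O(\delta)$ on $\gamma$, and satisfies
\begin{equation}\label{eq:det}
\det(z+M)=\det(z+M_I)\det(z+\tilde M)\,e^{\ell(z)} .
\end{equation}

\medskip\noindent\emph{Step 3: three quantities determined by the data.}
By \eqref{eq:det} and the argument principle, $\det(z+M)$ has exactly $N-k+1$ zeros inside $\gamma$ and none on $\gamma$. They must be $-\mu_k,\dots,-\mu_N$. Integrate $z$ times the logarithmic derivative of \eqref{eq:det} over $\gamma$, and use $\oint z\ell'\,dz=-\oint\ell\,dz$. We find
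\begin{equation}\label{eq:trace}
\sum_{j\ge k}\mu_j=t\,(1+O(\delta)).
\end{equation}
The function
\[
E(z)=\Phi(z)-\sum_{j\ge k}\frac{r_j}{z+\mu_j}=\sum_{j<k}\frac{r_j}{z+\mu_j}-F_{k-1}(z)
\]
is holomorphic on the closed disc bounded by $\gamma$. Let $0\le s\le t$. The integral $\oint_\gamma f(z)\,dz/(z-s)$ is zero whenever $f$ is rational, vanishes at infinity and has all its poles inside $\gamma$. Cauchy's formula and \eqref{eq:compare} therefore give
\begin{equation}\label{eq:E}
E(s)=O(\delta\varphi/t)\qquad(0\le s\le t).
\end{equation}
Now \eqref{eq:compare} at $z=t$ yields $\varphi\le\sum_{j\ge k}r_j+O(\delta\varphi)$. Hence $\varphi\lesssim r_k$ and $t\Phi(t)\lesssim r_k$. Also $t\lesssim\mu_k$ by \eqref{eq:trace}. The assumption $\delta\le\delta_*$ has thus improved to $\delta\lesssim\eps$.

Integrating \eqref{eq:compare} over $\gamma$ against $1$ and against $-z$, and using \eqref{eq:trace}, we conclude that
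\begin{equation}\label{eq:three}
\tilde b\tilde c=r_k(1+O(\eps)),\quad \tilde b\tilde M\tilde c=r_k\mu_k(1+O(\eps)),\quad t=\mu_k(1+O(\eps)).
\end{equation}

\medskip\noindent\emph{Step 4: choice of the next state.}
The numbers $u_i=\tilde b_i\tilde c_i/(\tilde b\tilde c)$ and $v_i=\tilde M_{ii}/t$ form two probability vectors on $R$. The off-diagonal entries of $\tilde M$ are nonpositive, so \eqref{eq:three} gives
\[
\sum_{i\in R}u_iv_i\ge\frac{\tilde b\tilde M\tilde c}{t\,\tilde b\tilde c}\ge1-O(\eps).
\]
Give the label $k$ to a state that maximizes $v_i$. The sum on the left is at most $v_k$, and it is also at most $u_k+1-v_k$. Hence $v_k$ and $u_k$ are both $1-O(\eps)$. Since $m_k=\tilde M_{kk}$ and $\rho_k=\tilde b_k\tilde c_k$, this proves \eqref{eq:close} for $k$.

If $k<N$, let $t'$ and $\Phi'=F-F_k$ be the quantities at the next stage. Eliminating a state cannot increase the other diagonal entries, so $t'\le t-m_k\lesssim\eps\mu_k$. Formula \eqref{eq:block} for the triple on $[k]$ shows that $F_k\ge F_{k-1}$ on the positive axis. With \eqref{eq:E} we get
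\[
t'\Phi'(t')\le t'\Phi(t')\le\frac{t'r_k}{\mu_k}+\sum_{j>k}r_j+t'|E(t')|\lesssim\eps r_k .
\]
So $\delta_{k+1}\lesssim\eps$. Having fixed $\delta_*$, we take $\eps$ below an absolute constant, and \eqref{eq:hyp} holds for $k+1$.

Finally, let another ordering first differ from ours at position $k$. Its $k$-th pivot is a diagonal entry of $\tilde M$ other than $\tilde M_{kk}$. It is therefore at most $t-m_k\lesssim\eps\mu_k$, which is less than $\frac34\mu_k$.
\end{proof}

\subsection{Solving for given branching ratios}

We use the unknowns $\xi_k=\rho_k/r_k$ and $\zeta_k=\rho_km_k/(r_k\mu_k)$, in the real box
\[
\mathcal B=\big\{|\xi_k-1|\le\tfrac1{16},\ |\zeta_k-1|\le\tfrac1{16}\ \text{ for all }k\big\}.
\]
Note that $q_k=A_k\xi_k^2/\zeta_k$, and that $m_k\ge\frac{15}{17}\mu_k$ on $\mathcal B$.

\begin{proposition}\label{prop:solve}
Let \eqref{eq:data} be $\eps$-separated, with $\eps$ below a suitable absolute constant. For every $(\sigma,\tau)\in\Pi_N$ there is exactly one point of $\mathcal B$ for which the triple with coordinates $(m,\rho,\sigma,\tau)$ has transform $F$. This point depends continuously on $(\sigma,\tau)$.
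\end{proposition}

\begin{proof}
\emph{Step 1: the equations.}
Let $\gamma_k$ be the circle $|z+\mu_k|=\mu_k/2$. These circles bound disjoint discs. For a function $f$, put
\[
\mathcal I_k(f)=\frac1{2\pi \mathrm{i}\,r_k}\oint_{\gamma_k}f(z)\,\big(1,\,-z/\mu_k\big)\,dz\ \in\mathbb C^2 .
\]
The transform $F_N$ of a triple equals $F$ if and only if $\mathcal I_k(F_N)=(1,1)$ for all $k$. Indeed, $F_N$ vanishes at infinity and has at most $N$ poles, counted with multiplicity. The equations force one simple pole in each disc, and then fix its residue and its position.

\medskip\noindent\emph{Step 2: an expansion.}
In the formula of Lemma~\ref{lem:transform}(i), regard $\xi,\zeta,x,y$ as independent complex variables in the polydisc
\[
\Omega:\qquad|\xi_j-1|<\tfrac18,\quad|\zeta_j-1|<\tfrac18,\quad|x_{ij}|<2,\quad|y_{ji}|<2\quad(i<j),
\]
with $x_{ii}=y_{ii}=1$. We claim that, for an absolute constant $L\ge1$,
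\begin{equation}\label{eq:expansion}
\mathcal I_k(F_N)=(\xi_k,\zeta_k)+\sum_{l\ge k}e_{kl},\qquad|e_{kl}|\lesssim(L^2\eps)^{\max(1,\,l-k)},
\end{equation}
where $e_{kl}$ is holomorphic on $\Omega$ and involves only variables whose indices are at most $l$.

Fix $k$. Put $a_j=z\rho_j/(z+m_j)$ and $\Gamma'=\Gamma-\diag(1/\rho_j)$. The Neumann series gives
\begin{equation}\label{eq:walks}
zF_l(z)=\sum_{p\ge0}(-1)^p\sum_{j_0,\dots,j_p\le l}a_{j_0}\Gamma'_{j_0j_1}a_{j_1}\cdots\Gamma'_{j_{p-1}j_p}a_{j_p},
\end{equation}
provided that it converges absolutely, which we now check.

On $\Omega$ we have $|m_j/\mu_j-1|\le2/7$. Hence, for $z\in\gamma_k$,
\[
|a_j|\lesssim r_j\,\eps^{(k-j)_+},\qquad|\Gamma'_{ij}|\lesssim\frac1{r_{\min(i,j)}},\qquad|\Gamma'_{jj}|\lesssim\frac\eps{r_j},
\]
where $n_+=\max(n,0)$. So there is an absolute constant $C_0$ such that $|\Gamma'_{ij}a_j|$ and $|a_j\Gamma'_{ji}|$ are both at most
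\[
w_{ij}=\begin{cases}C_0\,\eps^{(k-j)_+},&j<i,\\ C_0\,\eps^{\max(1,\,j-i)},&j\ge i.\end{cases}
\]
Let $L=4C_0+1$ and $Z_i=L^{(i-k)_+}$. We split the sum $(wZ)_i=\sum_jw_{ij}Z_j$ into three parts.
\begin{itemize}
\item The terms with $j<\min(i,k)$ contribute $O(\eps)$.
\item The terms with $k\le j<i$ contribute at most $C_0Z_i/(L-1)=Z_i/4$.
\item The terms with $j\ge i$ contribute $O(\eps)Z_i$, once $L\eps\le1/2$.
\end{itemize}
For small $\eps$ we thus have $wZ\le Z/2$ and $(wZ)_k\lesssim\eps$. Since $Z\ge\one$,
\begin{equation}\label{eq:sums}
\sum_{p\ge0}w^p\one\le2Z,\qquad\sum_{p\ge1}(w^p\one)_k\le2(wZ)_k\lesssim\eps .
\end{equation}
In particular \eqref{eq:walks} converges absolutely and uniformly on $\gamma_k\times\Omega$. For $j<k$ the bound on $a_j$ holds on the whole disc bounded by $\gamma_k$. So $F_{k-1}$ is holomorphic there, and $\mathcal I_k(F_{k-1})=0$.

The difference $z(F_l-F_{l-1})$ is the part of \eqref{eq:walks} coming from sequences that contain $l$. Cut such a sequence at its first $l$, and read both pieces starting from that position. Its term is bounded by $|a_l|$ times the product of the weights $w$ along the two pieces. By \eqref{eq:sums}, on $\gamma_k$,
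\begin{align*}
|z(F_l-F_{l-1})|&\le4|a_l|Z_l^2\lesssim r_k(L^2\eps)^{l-k}\qquad(l>k),\\
|z(F_k-F_{k-1})-a_k|&\lesssim\eps r_k .
\end{align*}
Also $\mathcal I_k(a_k/z)=(\xi_k,\zeta_k)$. Hence \eqref{eq:expansion} holds with $e_{kk}=\mathcal I_k(F_k-F_{k-1}-a_k/z)$ and $e_{kl}=\mathcal I_k(F_l-F_{l-1})$ for $l>k$.

\medskip\noindent\emph{Step 3: a contraction.}
Fix $(\sigma,\tau)$, and let $x,y$ be the functions of $(\xi,\zeta)\in\mathcal B$ given by Lemma~\ref{lem:transform}(ii). The $e_{kl}$ are now real, by symmetry under complex conjugation. The equations of Step~1 say that $(\xi,\zeta)$ is a fixed point of the map $\mathcal T$ with components
\[
\mathcal T_k=(1,1)-\sum_{l\ge k}e_{kl}.
\]
By \eqref{eq:expansion}, $\mathcal T$ maps $\mathcal B$ into itself for small $\eps$.

Give $\mathcal B$ the distance
\[
d=\max_k\,5^{-k}\max(|\xi_k-\xi_k'|,|\zeta_k-\zeta'_k|).
\]
For two points at distance $d$ we have $|\log(q_j/q'_j)|\lesssim5^jd$. By Lemma~\ref{lem:transform}(iii), all the variables of $e_{kl}$ then differ by $O(5^ld)$. Since $x$ and $y$ lie in $[0,1]$, the segment between the two corresponding points of $\Omega$ stays at distance at least $1/16$ from the boundary, in the maximum norm. We apply Cauchy's estimate on the complex line containing this segment, so the number of variables plays no role. It shows that $e_{kl}$ changes by $O(5^ld\,\sup_\Omega|e_{kl}|)$. The distance between the images of the two points is therefore
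\[
\lesssim d\,\max_k\sum_{l\ge k}5^{l-k}(L^2\eps)^{\max(1,\,l-k)}\lesssim\eps d .
\]
For $\eps$ below an absolute constant, $\mathcal T$ is a contraction of ratio at most $1/2$. It is continuous in $(\sigma,\tau)$, and hence so is its unique fixed point.
\end{proof}

\subsection{The set of all solutions}

The two propositions give the main result. The set of chains carries the topology of its entries $b_i$ and $M_{ij}$.

\begin{theorem}\label{thm:main}
There is an absolute constant $\eps_0>0$ with the following property. Let $N\ge1$, let \eqref{eq:data} be $\eps_0$-separated, and let $\mathcal M$ be the set of all chains of order $N$ that generate it.
\begin{enumerate}[label=(\roman*)]
\item $\mathcal M$ has $N!$ connected components, one for each time scale ordering. They are obtained from one another by relabelling the states.
\item The branching ratios, computed in the time scale ordering, map each component homeomorphically onto $\Pi_N=\prod_{k=1}^N\Delta_{k-1}\times\Delta_{k-1}$.
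\item Number the states in this ordering. For $0\le i<k$, the arc $k\to i$ is present if and only if $\sigma_{ki}>0$, and the arc $i\to k$ is present if and only if $\tau_{ki}>0$.
\item Let $G$ be a directed graph on $\{0,\dots,N\}$ with no loops and with $a$ arcs, return arcs included. The chains in $\mathcal M$ with graph $G$ form a disjoint union of $\iota(G)$ open cells of dimension $a-2N$. In particular, such a chain exists if and only if $G$ is inductively strongly connected.
\end{enumerate}
\end{theorem}

\begin{proof}
Choose $\eps_0$ so that both propositions apply and so that \eqref{eq:close} implies $(\xi,\zeta)\in\mathcal B$. For $(\sigma,\tau)\in\Pi_N$, Proposition~\ref{prop:solve} and Lemma~\ref{lem:coord} give a triple with transform $F$. By \eqref{eq:gh}, its vector $M^{-1}c$ has positive entries, so it has a unique rescaling that is a chain. This defines a continuous injective map $\Pi_N\to\mathcal M$. Its values satisfy $m_k\ge\frac{15}{17}\mu_k$, so their time scale ordering is $1,\dots,N$.

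Conversely, take a chain in $\mathcal M$ with this time scale ordering. By Proposition~\ref{prop:order}, its branching ratios are defined and its point $(\xi,\zeta)$ lies in $\mathcal B$. By the uniqueness statements in Proposition~\ref{prop:solve} and Lemma~\ref{lem:coord}, it is a value of our map.

Since $\Pi_N$ is compact, the map is a homeomorphism onto its image. The $N!$ relabelled images are compact and connected, and they partition $\mathcal M$ by Proposition~\ref{prop:order}. This proves (i) and (ii), and (iii) follows from Lemma~\ref{lem:coord}.

By (iii), a component contains chains with graph $G$ exactly when its ordering is inductive for $G$. These chains are then obtained by prescribing the supports of $2N$ probability vectors, with $a$ positive entries in total. They form the relative interior of a face of dimension $a-2N$.
\end{proof}

\begin{remark}
The criterion in (iv) can be checked without solving any equation. Start from $\{0\}$, and repeatedly add any state that has arcs both from and to the current set. A state that can be added remains so when the set grows. Hence $G$ is compatible with the data exactly when this procedure reaches all states.
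\end{remark}

\section{Model degeneracy and classification}\label{sec:class}

\subsection{Models with a single exit and return state}

The main class of models in \cite{RGS} consists of the chains in which $N$ is the only state leading to the observed state and is also the only return state. We call them \emph{single-exit models}. Their number of nonzero transition rates is $a-1$, because the return arc carries no rate. As in the computations of \cite[Section 5]{RGS}, we call a strongly connected graph with $2N-1$ rates \emph{solvable} if the inverse problem has a finite, nonzero number of complex solutions on an open set of data.

Let $G$ have $2N$ arcs and an inductive ordering. Let $P_G$ be the partial order on the unobserved states generated by $u\prec v$ whenever $u$ and $v$ are joined by an arc, in either direction, and $u$ comes first.

\begin{corollary}\label{cor:count}
Let $N\ge2$ and let \eqref{eq:data} be $\eps_0$-separated.
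\begin{enumerate}[label=(\roman*)]
\item Up to relabelling, the single-exit models of order $N$ that generate it form the polytope $\prod_{j=0}^{N-2}\Delta_j\times\Delta_j$. None has fewer than $2N-1$ rates. Those with exactly $2N-1$ rates are its $((N-1)!)^2$ vertices.
\item Let $G$ be a single-exit graph with $2N-1$ rates. If $\iota(G)=0$, the inverse problem has no positive solution. Otherwise the number of positive solutions is the number of linear extensions of $P_G$.
\item The models in (i) that satisfy detailed balance form the diagonal $\sigma=\tau$. Its $(N-1)!$ vertices are the models whose unobserved states form a reversibly connected tree.
\end{enumerate}
\end{corollary}

\begin{proof}
The first state of an inductive ordering has arcs from and to $0$. So the single-exit models form the face $\sigma_{k0}=\tau_{k0}=0$ ($k\ge2$) of $\Pi_N$, and (i) follows from Theorem~\ref{thm:main}.

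In (ii) there are $\iota(G)$ positive solutions, by Theorem~\ref{thm:main}(iv). A linear extension of $P_G$ gives each state the same earlier neighbours as the original ordering, so it is inductive. For the converse, note that any ordering defines an acyclic orientation of the undirected multigraph underlying $G$, from earlier to later vertices, with $0$ first. If the ordering is inductive, every unobserved state has in-degree at least two in this orientation. As there are $2N$ edges, it has in-degree exactly two. Two acyclic orientations with the same in-degrees coincide, since the edges on which they differ would contain a directed cycle. Thus every inductive ordering extends $P_G$.

For a single-exit model, detailed balance means that $\pi_iQ_{ij}=\pi_jQ_{ji}$ for some positive vector $\pi$. We can normalize $\pi$ so that $b_i=\pi_ic_i$ for all $i$. The condition then says that $(b,M,c)$ is a rescaling of $(c^T,M^T,b^T)$. Transposition preserves $m$ and $\rho$ and exchanges $\sigma$ and $\tau$. By Lemma~\ref{lem:coord}, the condition is equivalent to $\sigma=\tau$. At a vertex of the diagonal, each state after the first is reversibly joined to exactly one earlier state.
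\end{proof}

\begin{remark}
For a reversibly connected tree rooted at $N$, the hook length formula \cite[Section 5.1.4, Exercise 20]{Knuth} gives $N!/\prod_vn_v$ positive solutions, where $n_v$ is the size of the subtree rooted at $v$. This is $1$ for the unbranched chain and $(N-1)!$ for the star.
\end{remark}

\begin{remark}
The $\eps_0$-separated distributions contain an open set. So a single-exit graph with $2N-1$ rates and $\iota(G)>0$ is solvable, in agreement with \cite{MS}, and its generic number of complex solutions is at least $\iota(G)$.
\end{remark}

\subsection{Illustrative example}

Take single-exit models with $N=3$. The state $3$ comes first. Call the other two states $u$ and $v$, in the time scale ordering. The arcs $3\to u$ and $u\to3$ are always present. The state $v$ is entered from $3$ or $u$ in any proportion, and it is left towards $3$ or $u$ in any proportion. The solutions form a square, whose corners are the four solvable models of \cite{RGS}:
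\begin{center}
\begin{tabular}{lcc}
\toprule
 & $v\to3$ & $v\to u$\\
\midrule
$3\to v$ & $M9$ & $M8$\\
$u\to v$ & $M4$ & $M2$\\
\bottomrule
\end{tabular}
\end{center}
The sides are models with six rates, and the interior is the fully connected model. The reversible models lie on the diagonal from $M9$ to $M2$.

According to \cite{RGS}, each of $M4$, $M8$ and $M9$ generically has two complex solutions. For separated data both are positive for $M9$, where $\iota=2$. Only one is positive for $M4$ and for $M8$, where $\iota=1$.

\subsection{A solvable model excluded by the data}

For $N=4$, consider the single-exit graph with the seven rates
\[
Q_{41}=k_1,\ Q_{42}=k_2,\ Q_{14}=k_3,\ Q_{12}=k_4,\ Q_{23}=k_5,\ Q_{31}=k_6,\ c_4=k_7 .
\]
Its transform is $k_7/(z+k_1+k_2+k_7-f(z))$, where
\[
f(z)=\frac{k_3\big(k_1(z+k_5)(z+k_6)+k_2k_5k_6\big)}{(z+k_3+k_4)(z+k_5)(z+k_6)-k_4k_5k_6}.
\]
The transform determines $k_7$, $k_1+k_2$ and $f$. For generic rates this fraction is in lowest terms. Its coefficients then give, in turn, $k_1k_3$, $k_5+k_6$, $k_3+k_4$, $k_5k_6$ and $k_3$. So the rates are determined up to the exchange of $k_5$ and $k_6$, and the model is solvable.

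An inductive ordering would have to begin with $4,1$. But $2$ has no arc to $\{0,4,1\}$, and $3$ has no arc from this set. By Theorem~\ref{thm:main}, this solvable model generates no $\eps_0$-separated mixture of four exponentials.

\subsection{Both separation conditions are needed}

\begin{proposition}
For every $\eps\in(0,1/10]$ and each of the two conditions of Definition~\ref{def:sep}, there is a mixture of three exponentials that satisfies this condition and is generated by a chain of order three with $\iota(G)=0$.
\end{proposition}

\begin{proof}
Let $\mu_1>\mu_2>\mu_3>0$ and $0<p<1$. Take the path $2\to3\to1\to0$ with successive rates $\mu_1,\mu_3,\mu_2$, and take $b=(1-p,p,0)$. The graph has only five arcs, so $\iota(G)=0$. With $\omega=p\mu_1\mu_2\mu_3$, the residues of the transform are
\begin{gather*}
r_1=\frac\omega{(\mu_1-\mu_2)(\mu_1-\mu_3)},\qquad r_3=\frac\omega{(\mu_1-\mu_3)(\mu_2-\mu_3)},\\
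r_2=(1-p)\mu_2-\frac\omega{(\mu_1-\mu_2)(\mu_2-\mu_3)} .
\end{gather*}
For small $p$ all three are positive, however well separated the $\mu_k$ are. This treats the first condition.

For the second, choose $\mu_1-\mu_2=\eps^2(\mu_2-\mu_3)$, so that $r_3=\eps^2r_1$. As $p$ goes from $0$ to $1$, the ratio $r_2/r_1$ goes from $+\infty$ to a negative value. It therefore equals $\eps$ for some $p$.
\end{proof}

\section{Application to state occupancies and lifetimes}\label{sec:appl}

For transcriptional bursting, \cite{RGS} proposes to distinguish equivalent models by measuring the occupancies and lifetimes of the states, and tests this numerically for $N=3$. We can bound these quantities over all compatible chains. Let $\bar w=\sum_jA_j/\mu_j$ be the mean waiting time. In the model with return, the steady state occupancy of $k$ is $p_k=(bM^{-1})_k/\bar w$, and its mean holding time is $1/M_{kk}$.

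\begin{proposition}\label{prop:occ}
Let \eqref{eq:data} be $\eps$-separated with $\eps\le\eps_0$. Every chain of order $N$ that generates it satisfies, in its time scale ordering,
\begin{gather*}
(1-O(\eps))\frac{A_k}{\mu_k}\ \le\ \bar w\,p_k\ \le\ (1+O(\eps))\frac{(A_k+\dots+A_N)^2}{A_k\mu_k},\\
(1-O(\eps))\,\mu_k\ \le\ M_{kk}\ \le\ (1+O(\eps))\,\mu_k\Big(1+\max_{j<k}\frac{A_k}{A_j}\Big),
\end{gather*}
where the maximum is $0$ for $k=1$. Up to the factors $1+O(\eps)$, the lower bound on $p_k$ is attained by $N$ states in parallel, and the upper bound by the unbranched chain.
\end{proposition}

\begin{proof}
For a chain, $h^{(N)}=\one$. So \eqref{eq:gh} gives
\[
\bar w\,p_k=g_k^{(N)}h_k^{(N)}=\frac1{\rho_k}\Big(\sum_{j\ge k}q_jy_{jk}\Big)\Big(\sum_{j\ge k}x_{kj}q_j\Big).
\]
Each sum lies between $q_k$ and $q_k+\dots+q_N$, and \eqref{eq:close} gives the bounds on $p_k$. By \eqref{eq:rec}, for $k<j$ the numbers $x_{kj},y_{jk}$ are all $0$ when $\sigma_{i0}=\tau_{i0}=1$ for every $i$. They are all $1$ when $\sigma_{i,i-1}=\tau_{i,i-1}=1$ for every $i$. These are the two models named in the statement.

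For $k>1$ and $I=[k-1]$, \eqref{eq:gh} also gives $M_I^{-1}\le h^{(k-1)}g^{(k-1)}/\min_{j<k}q_j$. By \eqref{eq:ldu} and \eqref{eq:hats},
\[
m_k\le M_{kk}\le m_k+\rho_k/\min_{j<k}q_j .
\]
Also $M_{11}=m_1$. We conclude by \eqref{eq:close}.
\end{proof}

Suppose in addition that the slow components are rare, with $A_{k+1}\le\eta A_k$ for some $\eta\le1/2$. Then all compatible chains of order $N$ have the same occupancies and holding times up to a relative error $O(\eps+\eta)$, once their states are matched by time scale. For such data, these measurements can separate two models only if they resolve relative differences of this size or smaller.

\section{Conclusion and perspectives}

For an $\eps_0$-separated mixture of $N$ exponentials, the data impose exactly one constraint on the graph of a chain with $N$ unobserved states. Each state must be entered from, and must lead to, a faster state or the observed state. Subject to this constraint the branching ratios are arbitrary, and they determine all the rates. Inductive strong connectivity, known as a sufficient condition for identifiability of sparse models, is thus the necessary and sufficient condition for compatibility with such data.

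We have not computed $\eps_0$, and we do not claim that the separation seen in any particular experiment is large enough for the theorem. Finding the best constant, or the whole region of data on which the product structure persists, would make the result directly usable. The theorem also leaves out chains with more than $N$ unobserved states and distributions with negative amplitudes.

\end{document}
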